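# Almost stochastic dominance under dependence uncertainty: the best possible parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Wiesel (2026) showed that the best parameter $\gamma$ of multivariate almost stochastic dominance is given by an optimal transport problem. Their formula requires both joint laws, which are rarely known. We determine what can be concluded from partial information. If only the marginals are known, the optimal coupling has to be replaced by the independent one. For arbitrary marginals in any dimension $d$, we construct dependence structures for which no coupling improves on independence by more than a universal constant times the largest standard deviation of a single attribute. For attributes of comparable size this gives the best possible $\gamma$ explicitly, up to an error of order $1/d$. We do the same for given means and variances. These are the two settings in which Müller et al. (2025) found sufficient conditions. For given marginals the order of the error is optimal and the exact value is NP-hard to compute. We also prove that knowing all $k$-dimensional marginals to a fixed accuracy amounts to optimal transport with a mutual information budget of order $k$. For vector-valued attributes we find the optimal growth exponent of the error.

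**Keywords:** almost stochastic dominance, dependence uncertainty, Fréchet class, entropic optimal transport, vector balancing

## 1 Introduction

A random vector $\mathbf Y$ dominates a random vector $\mathbf X$ in the usual stochastic order if every decision maker with an increasing utility function prefers it. By Strassen (1965), this means that the two can be coupled so that $\mathbf X\le\mathbf Y$. Few pairs are comparable in this sense. Almost stochastic dominance, introduced on the real line by Leshno and Levy (2002), disregards decision makers with extreme preferences. In the multivariate version of Müller et al. (2025), only those whose marginal utilities lie between $\gamma$ and $1$ are consulted.

Müller and Wiesel (2026), and independently Light (2026), proved that the smallest $\gamma$ for which all these decision makers prefer $\mathbf Y$ is
$$
\gamma^*(\mathbf X,\mathbf Y)=\frac{\mathrm{OT}_c(\mathbf X,\mathbf Y)}{\delta+\mathrm{OT}_c(\mathbf X,\mathbf Y)},\qquad c(\mathbf x,\mathbf y)=\sum_{i=1}^d(x_i-y_i)_+ . \tag{1.1}
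$$
Here $\mathrm{OT}_c$ is the optimal transport cost, and $\delta=\sum_i(\mathbb E[Y_i]-\mathbb E[X_i])$ is assumed to be positive.

To use (1.1) one needs both joint laws. With many attributes one usually knows much less: the marginals, perhaps some marginals of low dimension, or only means and variances. This dependence uncertainty was a main concern of Müller et al. (2025), who derived sufficient conditions by comparing both vectors with a sure payoff. For solar irradiation data they obtain $\gamma=0.525$, whereas Müller and Wiesel (2026) find values between $0.11$ and $0.16$ from the empirical joint laws. How much of such a gap is the price of not knowing the dependence? To answer this, one has to maximize (1.1) over all joint laws compatible with the information.

Let $F_i$ and $G_i$ be the distribution functions of $X_i$ and $Y_i$. The comonotone, independent and countermonotone couplings of one attribute have the costs
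$$
\int(G_i-F_i)_+\,dt\ \le\ \int G_i(1-F_i)\,dt\ \le\ \int\min\{G_i,1-F_i\}\,dt. \tag{1.2}
$$
Summing the first term gives $\mathrm{OT}_c$ if the two vectors share a copula. The third term is what the comparison with the best sure payoff gives. We show that under dependence uncertainty the right quantity is the second one.

That it gives a sufficient condition is immediate from (1.1). Our first result is the converse: for suitable dependence structures, the best of all couplings saves only a bounded amount over the independent one, however many attributes there are. This is not achieved by taking one vector comonotone and the other with independent components, which leaves a saving of order $\sqrt d$ already for fair coins. We instead generate all components of $\mathbf X$ from one sequence of random digits. We then use vector balancing to make $\mathbf Y$ almost orthogonal to the information in these digits.

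We next find the corresponding formula for given means and variances. Finally, we describe the whole range between one-dimensional marginals and the joint laws. Marginals of order $k$ allow the analyst to use, roughly, those couplings whose mutual information is of order $k$. This constraint defines entropic optimal transport (Cuturi, 2013; Bai et al., 2023). Rioux et al. (2024) brought entropic transport into almost stochastic dominance for statistical and computational reasons. Here it arises from the decision problem itself.

Work on dependence uncertainty mostly bounds a fixed functional over one Fréchet class; see Rüschendorf (2013). Closer to our problem, Schrott (2026) and Ansari (2026) study the laws with Gaussian or uniform marginals that are farthest from independence in quadratic Wasserstein distance. There one of the two laws is fixed. In our problem both vary and the marginals are arbitrary.

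### 1.1 Structure

Section 2 collects the results that we use. Section 3 states the main results and extends the first of them to vector-valued attributes. Section 4 gives examples and Section 5 the proofs. The Appendix shows that the error terms and information budgets have the right order.

### 1.2 Notation

All random vectors have finite means, logarithms are natural, and $x_+=\max(x,0)$. For a cost $c$, $\mathrm{OT}_c(\mathbf X,\mathbf Y)$ is the infimum of $\mathbb E[c(\mathbf X,\mathbf Y)]$ over all couplings. For the cost $\|\mathbf x-\mathbf y\|_1$ we write $W_1$. Relative entropy is denoted by $H(P|Q)$ and mutual information by $I(\mathbf X;\mathbf Y)$. A quasi-pseudo-metric is a nonnegative cost that vanishes on the diagonal and satisfies the triangle inequality. Unless stated otherwise, $c$ is the cost in (1.1). Statements about $\gamma$ assume $\delta>0$, while statements about transport costs do not.

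## 2 Preliminaries

### 2.1 Almost stochastic dominance and optimal transport

**Definition 2.1.** For $\gamma\in[0,1]$ we write $\mathbf X\le_\gamma\mathbf Y$ if $\mathbb E[u(\mathbf X)]\le\mathbb E[u(\mathbf Y)]$ for every continuously differentiable $u:\mathbb R^d\to\mathbb R$ whose partial derivatives take values in $[\gamma,1]$.

**Proposition 2.2** (Müller and Wiesel, 2026, Theorem 3.8). *We have $\mathbf X\le_\gamma\mathbf Y$ if and only if $\gamma\ge\gamma^*(\mathbf X,\mathbf Y)$.*

### 2.2 Subgaussian vectors and vector balancing

A random vector $Z$ is called *$s$-subgaussian* if $\mathbb E[e^{\langle\theta,Z\rangle}]\le e^{s\|\theta\|_2^2/2}$ for all $\theta$. By Hoeffding's lemma, a centered variable with values in an interval of length $l$ is $l^2/4$-subgaussian. We use the Donsker–Varadhan inequality
$$
\int f\,dP\le H(P|Q)+\log\int e^f\,dQ. \tag{2.1}
$$
If $Z$ is real and $s$-subgaussian under $Q$, it gives
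$$
\Big|\int Z\,dP\Big|\le\sqrt{2sH(P|Q)}. \tag{2.2}
$$
Conditioning on an event $A$ of probability $p$, we obtain in particular
$$
|\mathbb E[Z1_A]|\le p\sqrt{2s\log(1/p)}. \tag{2.3}
$$

The following form of the vector balancing theorem of Banaszczyk (1998) is due to Bansal et al. (2019). The constant $1$ was obtained by Harshaw et al. (2024); any universal constant would serve our purpose.

**Proposition 2.3.** *If $v_1,\dots,v_d\in\mathbb R^m$ satisfy $\|v_i\|_2\le1$, there is a random vector $\varepsilon\in\{-1,1\}^d$ such that $\sum_i\varepsilon_iv_i$ is $1$-subgaussian.*

## 3 The best possible parameter under partial information

Fix marginals $F_1,\dots,F_d$ and $G_1,\dots,G_d$.

**Definition 3.1.** The worst-case cost and the cost of the independent coupling are
$$
V:=\sup\{\mathrm{OT}_c(\mathbf X,\mathbf Y):X_i\sim F_i,\ Y_i\sim G_i\text{ for all }i\},\qquad L:=\sum_{i=1}^d\int G_i(1-F_i)\,dt .
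$$
The associated coefficients are
$$
\bar\gamma:=\frac V{\delta+V},\qquad \gamma^\perp:=\frac L{\delta+L}=\frac{\sum_i\int G_i(1-F_i)\,dt}{\sum_i\int F_i(1-G_i)\,dt}.
$$

By Proposition 2.2, the marginals imply $\mathbf X\le_\gamma\mathbf Y$ if and only if $\gamma\ge\bar\gamma$. The coefficient $\gamma^\perp$ is the ratio of expected losses to expected gains for independent draws. In one dimension such ratios are familiar from the comparison of income distributions (Dagum, 1980).

### 3.1 Main results

Our first result identifies $\bar\gamma$.

**Theorem 3.2.** *There is a universal constant $C$ such that the following holds for all $d$ and all marginals. Let $\sigma_i$ and $\tau_i$ be the standard deviations of $F_i$ and $G_i$, and let $\sigma=\max_i\min\{\sigma_i,\tau_i\}$. Then*
$$
L-C\sigma\le V\le L,\qquad\text{and hence}\qquad \gamma^\perp-\frac{C\sigma}{\delta+L}\le\bar\gamma\le\gamma^\perp .
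$$

For attributes of comparable size, $\delta+L$ grows linearly in $d$, so the error in $\gamma$ is $O(1/d)$. Example A.1 shows that this order is attained and that computing $\bar\gamma$ exactly is NP-hard. The upper bound is explicit in every dimension. Our constant $C$ is large, so the lower bound is informative only for large $d$.

Since $2c(\mathbf x,\mathbf y)=\|\mathbf x-\mathbf y\|_1+\sum_i(x_i-y_i)$, the theorem also gives the largest $W_1$-distance between members of any two Fréchet classes, up to $2C\sigma$. Letting $d\to\infty$ yields an exact criterion.

**Corollary 3.3.** *Let $F$ and $G$ have finite variances, and let $G$ have the strictly larger mean. Then $\mathbf X\le_\gamma\mathbf Y$ holds for all $d$ and all vectors with $X_i\sim F$ and $Y_i\sim G$ if and only if*
$$
\int G(1-F)\,dt\le\gamma\int F(1-G)\,dt .
$$

Our second result concerns means and variances. Put
$$
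\ell(m,\sigma,\tau):=\max_{s,t\ge0}\frac{|m|+\sigma s+\tau t}{(1+s^2)(1+t^2)}-m_+ .
$$

**Theorem 3.4.** *Let the supremum defining $V$ range over all $\mathbf X,\mathbf Y$ with given means and given standard deviations $\sigma_i,\tau_i$. Put $m_i=\mathbb E[Y_i]-\mathbb E[X_i]$. Then Theorem 3.2 holds with $L=\sum_i\ell(m_i,\sigma_i,\tau_i)$ and $\gamma^\perp=L/(\delta+L)$.*

Our third result concerns marginals of order $k$. Fix $\mathbf X,\mathbf Y$ with values in $[0,1]^d$. For $j\in\{1,\dots,d\}^k$ write $\mathbf X_j=(X_{j_1},\dots,X_{j_k})$. For vectors with values in $[0,1]^d$ define
$$
\rho_k(\mathbf X,\mathbf X'):=\frac1{k\,d^k}\sum_jW_1(\mathbf X_j,\mathbf X'_j),
$$
$$
V_{k,\eta}:=\sup\{\mathrm{OT}_c(\mathbf X',\mathbf Y'):\rho_k(\mathbf X,\mathbf X')\le\eta,\ \rho_k(\mathbf Y,\mathbf Y')\le\eta\}.
$$
Thus $V_{k,0}$ is the worst-case cost when all $k$-dimensional marginals are known, and $V_{k,\eta}$ allows an average error $\eta$ per coordinate. Let $\mathrm{OT}_c^R$ be the infimum of $\mathbb E[c(\mathbf X,\mathbf Y)]$ over the couplings with $I(\mathbf X;\mathbf Y)\le R$.

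**Theorem 3.5.** *Let $1\le k\le d$.*

*(i) For all $R,\eta\ge0$ we have $V_{k,\eta}\le\mathrm{OT}^R_c+d\sqrt{R/(2k)}+2\eta d$.*

*(ii) For $0<\eta<1$ we have $V_{k,\eta}\ge\mathrm{OT}^R_c-\eta d$ with $R=6k\log(2/\eta)$.*

*(iii) If each $X_i$ takes at most $q$ values, then $V_{k,0}\ge\mathrm{OT}_c^R$ with $R=k\log(eqd/k)$.*

Parts (i) and (ii) give
$$
\frac1d\,\mathrm{OT}_c^{6k\log(2/\eta)}-\eta\ \le\ \frac1d\,V_{k,\eta}\ \le\ \frac1d\,\mathrm{OT}_c^{2\eta^2k}+3\eta .
$$
For fixed accuracy, both budgets are proportional to $k$ and depend neither on $d$ nor on the laws.

To express this in terms of dominance, put $\gamma_R=\mathrm{OT}^R_c/(\delta+\mathrm{OT}^R_c)$, so that $\gamma_0=\gamma^\perp$ and $\gamma_\infty=\gamma^*$. In the setting of (iii), the best parameter $\bar\gamma_k$ implied by the $k$-dimensional marginals satisfies
$$
\gamma_{k\log(eqd/k)}\le\bar\gamma_k\le\inf_{R\ge0}\Big\{\gamma_R+\frac d\delta\sqrt{\frac R{2k}}\Big\}.
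$$

### 3.2 Vector-valued attributes

Sometimes the dependence is known within groups of $b$ attributes and unknown between groups. Let therefore $F_i,G_i$ be laws on $\mathbb R^b$. Following the general framework of Müller and Wiesel (2026), we allow any cost $c(\mathbf x,\mathbf y)=\sum_{i=1}^dc_i(x_i,y_i)$ in which $c_i$ is a quasi-pseudo-metric with $c_i(x,y)\le\|x-y\|_\infty$. Define $V$ as before, and put
$$
L=\sum_i\iint c_i\,dF_i\,dG_i,\qquad\sigma^2=\max_i\mathbb E\big[\|X_i-\mathbb E[X_i]\|_\infty^2\big].
$$

**Theorem 3.6.** *Let $b\ge2$.*

*(i) For every $\epsilon>0$ we have $0\le L-V\le C_{b,\epsilon}\,\sigma\,d^{1/2-1/b+\epsilon}$.*

*(ii) For every $d\ge2$ there are costs and marginals with $\sigma\le1$ and $L-V\ge C_b^{-1}d^{1/2-1/b}(\log d)^{-1/b}$.*

Thus the independent coupling remains correct to first order for every $b$. Within this class of costs, a dimension-free error is impossible for $b\ge3$.

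## 4 Examples

### 4.1 Normal marginals

Let $F_i=N(0,1)$ and $G_i=N(m,1)$ with $m>0$, and put $\psi(t)=\mathbb E[(X_1-t)_+]$. The three terms in (1.2) are $0$, $\sqrt2\,\psi(m/\sqrt2)$ and $2\psi(m/2)$. The last two give the following values of $\gamma$, which are sufficient in every dimension.

| | $m=1$ | $m=2$ | $m=4$ |
|---|---|---|---|
| comparison with a sure payoff | 0.283 | 0.077 | 0.0042 |
| $\gamma^\perp$ | 0.166 | 0.025 | 0.00024 |

By Corollary 3.3 the second row cannot be improved uniformly in $d$. As $m\to\infty$, the logarithms of the two rows behave like $-m^2/8$ and $-m^2/4$. The best parameter is therefore roughly the square of the earlier one.

If we know only that $m_i=\sigma_i=\tau_i=1$, the comparison with a sure payoff gives $\gamma=0.382$. The maximum defining $\ell(1,1,1)$ is attained at $s=t=1/3$, so $\ell=7/20$. Theorem 3.4 gives $\gamma=7/27\approx0.259$.

### 4.2 Independent attributes and factor models

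In the setting of Theorem 3.5, suppose that the components of $\mathbf Y$ are independent. For fixed $\mathbf x$, the centered variable $c(\mathbf x,\mathbf Y)-\mathbb E[c(\mathbf x,\mathbf Y)]$ is $d/4$-subgaussian. Hence (2.2) gives
$$
\mathrm{OT}^R_c\ge L-\sqrt{dR/2}. \tag{4.1}
$$
By Theorem 3.5(iii), for fixed $q$ even the exact marginals of order $k=o(d)$ leave a worst-case cost of $L-o(d)$.

Suppose instead that $\mathbf X$ and $\mathbf Y$ depend on latent factors with at most $r$ values. Couple the two factors in any way and draw the vectors independently given their factors. Such a coupling has mutual information at most $\log r$. By Theorem 3.5(i), marginals of order $k\ge\epsilon^{-2}\log r$ guarantee its cost up to $\epsilon d$.

## 5 Proofs of main results

### 5.1 Proof of Theorem 3.2

We prove three lemmas in the setting of Section 3.2, for any $b\ge1$.

Fix an integer $\lambda\ge2$ and put $B=\lambda^b$. Let $D=(D_0,D_1,\dots)$ be a sequence of independent digits with
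$$
\mathbb P(D_0=r)=2^{-r},\qquad\mathbb P(D_j=(r,s))=2^{-r}/B\qquad(j,r\ge1,\ 1\le s\le B).
$$
Let $T$ be the countable set of possible values of the words $(D_0,\dots,D_j)$, $j\ge0$. For $n\in T$, let $n^-$ be the possibly empty word obtained by deleting the last letter. Let $A_n$ be the event that $D$ begins with $n$, and put $p_n=\mathbb P(A_n)\le1/2$. If $n$ has $j+1$ letters and first letter $r$, put
$$
a_n=2^{1+r/2}\lambda^{1-j},\qquad t_n=a_np_n\sqrt{\log(1/p_n)} .
$$

The first lemma generates every law from $D$, with step sizes that depend on the law only through its spread. The digits are used in the manner of Knuth and Yao (1976) and of the low-entropy couplings of Li (2021).

**Lemma 5.1.** *(i) Let $F$ be a law on $\mathbb R^b$ with mean $z$ and $\int\|x-z\|_\infty^2\,dF\le\sigma^2$, where $\sigma>0$. There are points $x(n)$ with $x(\emptyset)=z$ and $\|x(n)-x(n^-)\|_\infty\le\sigma a_n$ such that $\lim_jx(D_0,\dots,D_j)$ has law $F$.*

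*(ii) If $b/(b+1)<\beta<1$, then $\lambda=\lambda(b,\beta)$ can be chosen so that $\sum_nt_n^\beta<\infty$.*

*Proof.* (i) First, every law on $B$ symbols is the law of a function of $D_1$. Go through the values of $D_1$ in order of decreasing probability, and assign each to a symbol whose unfilled mass is largest. When $(r,s)$ is treated, the total unfilled mass is at least $\sum_{r'>r}2^{-r'}=2^{-r}$. The chosen symbol thus has room for the mass $2^{-r}/B$. No symbol is overfilled, so in the limit each is filled exactly.

Next take $X\sim F$ and a uniform variable $U$ such that $\|X-z\|_\infty=\phi(U)$ with $\phi$ nonincreasing. Then $u\phi(u)^2\le\sigma^2$. Let $F^r$ be the law of $X$ given $2^{-r}<U\le2^{1-r}$. We have $F=\sum_r2^{-r}F^r$, and $F^r$ is carried by the cube with center $z$ and side $2^{1+r/2}\sigma$.

If $D_0=r$, start with this cube. At step $j\ge1$, partition the current cube into $B$ equal subcubes. Use $D_j$ to select one of them according to its conditional $F^r$-probability. Let $x(n)$ be the center of the cube selected by $n$. Step $j$ moves the center by at most the side of the current cube, which is $\sigma a_n$. Given $D_0=r$, each cube is reached with its $F^r$-probability. The centers therefore converge to a point with conditional law $F^r$.

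(ii) Since $b(1-\beta)<\beta$, there is $\alpha\in(\beta/2,\beta)$ with $b(1-\alpha)<\beta$. Then $t_n^\beta$ is at most a constant times $a_n^\beta p_n^\alpha$, and
$$
\sum_na_n^\beta p_n^\alpha=(2\lambda)^\beta\sum_{r\ge1}2^{r(\beta/2-\alpha)}\sum_{j\ge0}\Big(\frac{\lambda^{b(1-\alpha)-\beta}}{2^\alpha-1}\Big)^j .
$$
This is finite for large $\lambda$. ∎

From now on $\lambda$ is chosen as in (ii). In particular, $\sum_nt_n$ and $\sum_na_np_n$ are finite.

The second lemma passes from signs to arbitrary marginals by repeated halving. This device goes back to Lovász et al. (1986). A related statement for identical marginals is Theorem 1.6 of Ercan (2026).

**Lemma 5.2.** *Let $\Psi_i:\mathbb R^b\to\mathbb R^m$ be Borel maps with $\|\Psi_i\|_2\le1$ everywhere. There is a vector $\mathbf Y$ with $Y_i\sim G_i$ such that*

*(a) $\sum_i(\Psi_i(Y_i)-\mathbb E[\Psi_i(Y_i)])$ is $8$-subgaussian;*

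*(b) $\sum_i(\psi_i(Y_i)-\mathbb E[\psi_i(Y_i)])$ is $8d$-subgaussian for all Borel functions $\psi_i:\mathbb R^b\to[-1,1]$.*

*Proof.* Suppose that $\mathbf Y$ has the right marginals and satisfies (a) and (b) with constants $s$ and $s'$. By Hoeffding's lemma, independent components give $s=s'=d$.

Let $\mathbf Y'$ be an independent copy of $\mathbf Y$, and put $v_i=\Psi_i(Y_i)-\Psi_i(Y_i')$. Given $(\mathbf Y,\mathbf Y')$, apply Proposition 2.3 to the vectors $(v_i/\sqrt8,\,e_i/\sqrt2)\in\mathbb R^{m+d}$, where $e_i$ is the $i$th unit vector. We obtain signs such that, conditionally, $\sum_i\varepsilon_iv_i$ is $8$-subgaussian and $\varepsilon$ is $2$-subgaussian. The admissible laws of $\varepsilon$ form a nonempty compact set whose dependence on $(v_i)$ has a closed graph, so a Borel choice exists. After multiplication by an independent fair sign, each $\varepsilon_i$ is conditionally fair.

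Put $Y_i''=Y_i$ if $\varepsilon_i=1$ and $Y_i''=Y_i'$ otherwise. Then $Y_i''\sim G_i$. The sums in (a) for the three vectors satisfy
$$
S''=\tfrac12(S+S')+\tfrac12\sum_i\varepsilon_iv_i .
$$
Conditioning on $(\mathbf Y,\mathbf Y')$ shows that $S''$ is $(s/2+2)$-subgaussian. The same identity holds for the sums in (b), where $\sum_i\varepsilon_i(\psi_i(Y_i)-\psi_i(Y_i'))$ is conditionally $8d$-subgaussian. So one step replaces $(s,s')$ by $(s/2+2,\,s'/2+2d)$. The iterates converge to $(4,4d)$, and finitely many steps suffice. ∎

The third lemma combines the two constructions by chaining.

**Lemma 5.3.** *For every finite nonempty $T_0\subset T$,*
$$
L-V\le4\sigma\Big(\sum_{n\in T_0}t_n^{2/3}\Big)^{3/2}+4\sigma\sqrt d\sum_{n\notin T_0}t_n .
$$

*Proof.* If $\sigma=0$, then $\mathbf X$ is constant and $V=L$. So let $0<\sigma<\infty$. Apply Lemma 5.1(i) to each $F_i$, always with the same sequence $D$. This gives points $x_i(n)$ and a vector $\mathbf X=\mathbf X(D)$ with marginals $F_i$. Put
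$$
h_{n,i}(y)=c_i(x_i(n),y)-c_i(x_i(n^-),y),\qquad H_n(\mathbf y)=\sum_i\Big(h_{n,i}(y_i)-\int h_{n,i}\,dG_i\Big).
$$
By the triangle inequality, $c_i(\cdot,y)$ is $1$-Lipschitz. Hence $|h_{n,i}|\le\sigma a_n$ and
$$
c(\mathbf X,\mathbf y)=\sum_ic_i(x_i(\emptyset),y_i)+\sum_{n\in T}1_{A_n}\sum_ih_{n,i}(y_i). \tag{5.1}
$$

Let $\Lambda=\sum_{n\in T_0}t_n^{2/3}$ and $w_n=\sigma a_n\Lambda^{1/2}t_n^{-1/3}$. The maps $\Psi_i=(h_{n,i}/w_n)_{n\in T_0}$ satisfy
$$
\|\Psi_i\|_2^2\le\sum_{n\in T_0}t_n^{2/3}/\Lambda=1.
$$
Take $\mathbf Y$ from Lemma 5.2. Then $H_n(\mathbf Y)$ is $8w_n^2$-subgaussian for $n\in T_0$, and $8d\sigma^2a_n^2$-subgaussian for every $n$.

Consider any coupling of $\mathbf X$ and $\mathbf Y$. Extend it by drawing $D$ from its conditional law given $\mathbf X$. Since $\sum_na_np_n<\infty$, we may integrate (5.1) term by term, both under this coupling and under the independent one. Subtracting gives
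$$
\mathbb E[c(\mathbf X,\mathbf Y)]-L=\sum_{n\in T}\mathbb E[1_{A_n}H_n(\mathbf Y)].
$$
By (2.3), the term with index $n\in T_0$ has modulus at most
$$
4w_np_n\sqrt{\log(1/p_n)}=4\sigma\Lambda^{1/2}t_n^{2/3}.
$$
Every other term has modulus at most $4\sigma\sqrt d\,t_n$. Summing these bounds and minimizing over couplings proves the lemma. ∎

*Proof of Theorem 3.2.* The independent coupling shows that $V\le L$.

For the converse take $b=1$ and $\beta=2/3$, which Lemma 5.1(ii) allows because $2/3>1/2$. Letting $T_0\uparrow T$ in Lemma 5.3 gives
$$
L-V\le C_0\max_i\sigma_i,\qquad C_0=4\Big(\sum_{n\in T}t_n^{2/3}\Big)^{3/2}<\infty .
$$
Apply this to the attributes with $\sigma_i\le\tau_i$. Apply it also to the remaining attributes, with the two vectors interchanged and the cost transposed. Join the two groups independently. Every coupling of the resulting vectors restricts to a coupling in each group, so $V\ge L-C\sigma$ with $C=2C_0$. Finally,
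$$
\gamma^\perp\ge\bar\gamma=\frac V{\delta+V}\ge\frac V{\delta+L}\ge\gamma^\perp-\frac{C\sigma}{\delta+L}.\qquad∎
$$

### 5.2 Proof of Theorem 3.4

Apply Theorem 3.2 to all marginals with the given moments and take the supremum. The theorem then follows from the next lemma, whose case $\tau=0$ is the bound of Scarf (1958).

**Lemma 5.4.** *The supremum of $\mathbb E[(X-Y)_+]$ over independent real $X,Y$ with standard deviations $\sigma,\tau$ and $\mathbb E[Y]-\mathbb E[X]=m$ is $\ell(m,\sigma,\tau)$.*

*Proof.* Since $\mathbb E[(X-Y)_+]=\mathbb E[(Y-X)_+]-m$, we may assume $m\ge0$.

For $s,t>0$, let $X-\mathbb E[X]$ equal $-\sigma s$ with probability $1/(1+s^2)$, and $\sigma/s$ otherwise. Let $Y-\mathbb E[Y]$ equal $\tau t$ with probability $1/(1+t^2)$, and $-\tau/t$ otherwise. Then
$$
\mathbb E[(Y-X)_+]\ge\frac{m+\sigma s+\tau t}{(1+s^2)(1+t^2)},
$$
so the supremum is at least $\ell$.

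For the converse we may approximate by conditional expectations, and thus assume finite supports and standard deviations at most $\sigma,\tau$. Write $X$ as a nonincreasing function of $U$ and $Y$ as a nondecreasing function of $U'$, where $U,U'$ are independent and uniform. Up to a null set, $A=\{X>Y\}\subset[0,1]^2$ is a staircase, that is, a finite union of rectangles with a corner at the origin. Let $f(u)$ be its column heights and $h(u')$ its row lengths. By the Cauchy–Schwarz inequality,
$$
\mathbb E[(X-Y)1_A]\le\Phi(A):=\sigma\,\mathrm{sd}(f)+\tau\,\mathrm{sd}(h)-m|A| .
$$

Suppose that $h$ takes two values in $(0,1)$, and choose adjacent ones $h_1<h_2$. Let them be taken on sets of measure $w(1-\theta)$ and $w\theta$. If $\bar h$ and $\zeta$ are the mean and standard deviation of $h$ on the union of these sets, then
$$
h_1=\bar h-\zeta\sqrt{\theta/(1-\theta)},\qquad h_2=\bar h+\zeta\sqrt{(1-\theta)/\theta}.
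$$
Keep $w,\bar h,\zeta$ fixed. Vary $\theta$ in either direction until $h_1$ or $h_2$ meets another value of $h$, or $0$, or $1$. This defines a compact interval in $(0,1)$, on which $|A|$ and $\mathrm{sd}(h)$ are constant. Moreover,
$$
\int f^2\,du=\mathbb E[\min\{h(U),h(U')\}]=\text{const}-w^2\zeta\sqrt{\theta(1-\theta)} .
$$
Indeed, pairs with at most one varying row contribute a constant, because $\bar h$ and the order of the values are preserved. The remaining pairs contribute $w^2(h_1+(h_2-h_1)\theta^2)$.

The displayed function is convex in $\theta$, so $\Phi$ is at least as large at one end of the interval. There $h$ has fewer values in $(0,1)$, and $f$ has no more than before. We repeat this for rows and for columns until each of $f,h$ has at most one value in $(0,1)$. Then $A$ is a rectangle or the complement of a rectangle.

If this rectangle has area $p=0$, then $\Phi(A)\le0\le\ell$. Otherwise write its sides as $1/(1+s^2)$ and $1/(1+t^2)$. Then $\mathrm{sd}(f)=ps$ and $\mathrm{sd}(h)=pt$. For the complement of the rectangle we get
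$$
\Phi=p(m+\sigma s+\tau t)-m\le\ell .
$$
If $p\ge1/2$, the rectangle itself is no better than its complement.

It remains to treat a rectangle with $p<1/2$. The variance pairs $(v_1,v_2)=(p^2s^2,p^2t^2)$ of rectangles of area $p$ are exactly the nonnegative solutions of
$$
v_1+v_2+v_1v_2/p^2=p(1-p).
$$
Replacing $p$ by $1-p$ does not increase the left side and preserves the right side. So there is a rectangle of area $1-p$ with both variances at least as large. Its complement has area $p$ and a value of $\Phi$ at least $\Phi(A)$. Hence $\Phi(A)\le\ell$ in all cases. ∎

### 5.3 Proof of Theorem 3.5

(i) We adapt the information bound of Russo and Zou (2016) and Xu and Raginsky (2017), with randomly sampled attributes in the role of the data.

Fix a coupling with $I(\mathbf X;\mathbf Y)\le R$. Let $\mathbf X',\mathbf Y'$ be admissible for $V_{k,\eta}$, and let $Q$ be the product of their laws. For each $j\in\{1,\dots,d\}^k$ form a Markov chain
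$$
\mathbf X'-\mathbf X'_j-\mathbf X_j-\mathbf Y_j-\mathbf Y'_j-\mathbf Y' .
$$
The middle link comes from the fixed coupling. Its two neighbors are optimal for $W_1$. The outer links are the conditional laws of $\mathbf X'$ given $\mathbf X'_j$ and of $\mathbf Y'$ given $\mathbf Y'_j$. Let $\pi_j$ be the resulting law of $(\mathbf X',\mathbf Y')$. By the data processing inequality, $H(\pi_j|Q)\le R$.

Put $\hat c_j(\mathbf x,\mathbf y)=\frac1k\sum_{l\le k}(x_{j_l}-y_{j_l})_+$, and let $J$ be uniform on $\{1,\dots,d\}^k$. The triangle inequality gives
$$
\mathbb E\int\hat c_J\,d\pi_J\le\frac1d\,\mathbb E[c(\mathbf X,\mathbf Y)]+2\eta .
$$
For fixed $(\mathbf x,\mathbf y)$, the variable $c/d-\hat c_J$ is $1/(4k)$-subgaussian by Hoeffding's lemma. For $\theta>0$, (2.1) and Jensen's inequality therefore give
$$
\theta\,\mathbb E\int\Big(\frac cd-\hat c_J\Big)d\pi_J\le R+\log\int\mathbb E\big[e^{\theta(c/d-\hat c_J)}\big]\,dQ\le R+\frac{\theta^2}{8k}.
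$$
Optimizing over $\theta$, we obtain
$$
\mathrm{OT}_c(\mathbf X',\mathbf Y')\le\mathbb E\int c\,d\pi_J\le\mathbb E[c(\mathbf X,\mathbf Y)]+2\eta d+d\sqrt{R/(2k)} .
$$
This proves (i).

For (ii) and (iii), let $\mu,\nu$ be the laws of $\mathbf X,\mathbf Y$. We use a random coding argument from rate-distortion theory; see Liu (2026) for a related use in entropic transport. Suppose that $\mu=\mathbb E[\mu_\Theta]$ for a random law $\mu_\Theta$ with at most $e^R$ atoms. Given $\Theta$, couple $\mu_\Theta$ and $\nu$ optimally. This can be done measurably (Villani, 2009, Corollary 5.22). The result is a coupling of $\mu$ and $\nu$ in which $\mathbf Y$ is independent of $\Theta$. Thus
$$
I(\mathbf X;\mathbf Y)\le I(\mathbf X,\Theta;\mathbf Y)=I(\mathbf X;\mathbf Y\,|\,\Theta)\le R,
$$
and consequently
$$
\mathrm{OT}_c^R\le\mathbb E[\mathrm{OT}_c(\mu_\Theta,\nu)]. \tag{5.2}
$$

(ii) Put $q=\lceil2/\eta^2\rceil$ and $N=q^{k+2}\le(2/\eta)^{6k}$. Let $\mu_\Theta$ be the empirical law of $N$ independent draws from $\mu$. Partition $[0,1]^k$ into $q^k$ equal cubes. For each $j$, the expected total variation distance between the empirical and the true cube probabilities is at most $\frac12\sqrt{q^k/N}=1/(2q)$. Coupling the cubes maximally gives
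$$
\mathbb E[\rho_k(\mu,\mu_\Theta)]\le\frac1q+\frac1{2q}\le\eta^2 .
$$
By Markov's inequality, $\mu_\Theta$ is admissible for $V_{k,\eta}$ with probability at least $1-\eta$. Since $c\le d$, the right side of (5.2) is at most $V_{k,\eta}+\eta d$.

(iii) The laws with the same $k$-dimensional marginals as $\mu$ form a polytope. It is defined by nonnegativity and at most $\binom dkq^k\le e^R$ linear equations, so each vertex has at most $e^R$ atoms. Write $\mu$ as a mixture of vertices and apply (5.2). ∎

### 5.4 Proof of Theorem 3.6

The lower bound, and also Example A.1, use the following observation.

**Lemma 5.5.** *Let $K$ be bounded and measurable, with $\int K(x,\cdot)\,d\nu=0$ for all $x$ and $\int K(\cdot,y)\,d\mu=0$ for all $y$. Then some coupling $\pi$ of $\mu$ and $\nu$ satisfies*
$$
\int K\,d\pi=-\frac14\iint|K|\,d\mu\,d\nu .
$$

*Proof.* Let $s=\operatorname{sign}K$ and
$$
\tilde s(x,y)=s(x,y)-\int s(x,\cdot)\,d\nu-\int s(\cdot,y)\,d\mu+\iint s\,d\mu\,d\nu.
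$$
Then $|\tilde s|\le4$, and $\tilde s$ integrates to zero in each variable. Also, $K\tilde s$ and $Ks=|K|$ have the same integral under $\mu\otimes\nu$. Take $\pi=(1-\tilde s/4)\,\mu\otimes\nu$. ∎

*Proof of Theorem 3.6.* (i) The independent coupling gives $V\le L$. Choose $\beta\in(b/(b+1),1)$ with $1/\beta\ge1+1/b-\epsilon$, and note that $\beta>2/3$. By Lemma 5.1(ii), the $l$th largest of the $t_n$ is $O(l^{-1/\beta})$. Let $T_0$ index the $d$ largest. Both terms in Lemma 5.3 are then $O(\sigma d^{3/2-1/\beta})$, with constants depending only on $b$ and $\epsilon$.

(ii) Let $q$ be even and $N=q^b$. Let $F_i$ be uniform on $\Gamma=\{1/q,\dots,1\}^b$ and $G_i$ uniform on $\Gamma'=\Gamma+(3,\dots,3)$. Identify each grid with $\{-1,1\}\times\{1,\dots,N/2\}$, and call the second entry the *label* of a point. For signs $\xi_i(u,v)$ to be chosen, put
$$
M_i((s,u),(t,v))=st\,\xi_i(u,v),\qquad K(\mathbf x,\mathbf y)=\sum_iM_i(x_i,y_i).
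$$

For $y\in\Gamma'$, let $f_{i,y}$ equal $1+M_i(\cdot,y)/(2q)$ on $\Gamma$, zero at $y$, and $1/q$ on the rest of $\Gamma'$. This function is $1$-Lipschitz for $\|\cdot\|_\infty$, and we extend it to $\mathbb R^b$ with the same constant. Then
$$
c_i(z,z')=\max_{y\in\Gamma'}\big(f_{i,y}(z)-f_{i,y}(z')\big)_+
$$
is an admissible quasi-pseudo-metric, and $c_i=1+M_i/(2q)$ on $\Gamma\times\Gamma'$. By Lemma 5.5,
$$
L-V\ge\frac1{8q}\inf_{\mu,\nu}\iint|K|\,d\mu\,d\nu, \tag{5.3}
$$
where $\mu,\nu$ range over the laws with the given marginals.

Put $m=\lfloor N/64\rfloor$. In a list of points of $\Gamma^d$ or $(\Gamma')^d$, call coordinate $i$ of a point *private* if no other point of the list has the same label in that coordinate. Call a list of $m$ points *spread* if each point has at least $3d/4$ private coordinates.

Choose the signs $\xi_i(u,v)$ independently and uniformly, and fix spread lists $(\mathbf x^r)$ and $(\mathbf y^s)$. For each pair $(r,s)$, at least $d/2$ coordinates are private for both points. The corresponding signs enter $K(\mathbf x^r,\mathbf y^s)$ and none of the other values $K(\mathbf x^{r'},\mathbf y^{s'})$. Given all remaining signs, these $m^2$ values are therefore independent. Each is a constant plus a sum of at least $d/2$ independent signs. By symmetry and the Paley–Zygmund inequality, each has modulus at least $\kappa\sqrt d$ with probability at least $\kappa:=1/11$. Hoeffding's inequality shows that
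$$
\sum_{r,s}|K(\mathbf x^r,\mathbf y^s)|\ge\tfrac12\kappa^2m^2\sqrt d \tag{5.4}
$$
fails with probability at most $e^{-\kappa^2m^2/2}$.

There are at most $N^{2dm}$ pairs of lists. Choose $q\le C_b(d\log d)^{1/b}$ so that $m>4\kappa^{-2}d\log N$. By a union bound, we can fix the signs so that (5.4) holds for all pairs of spread lists.

Now let $\mu,\nu$ be arbitrary laws as in (5.3), and draw $2m$ independent points from each. A given coordinate of a given point fails to be private with probability at most $4m/N\le1/16$. By Markov's inequality, a point has fewer than $3d/4$ private coordinates with probability at most $1/4$. By Markov's inequality again, each sample contains a spread list with probability at least $1/2$. The two samples are independent, so (5.4) gives
$$
4m^2\iint|K|\,d\mu\,d\nu\ge\tfrac18\kappa^2m^2\sqrt d .
$$
With (5.3) we obtain $L-V\ge\kappa^2\sqrt d/(256q)$, as required. ∎

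## A Appendix

**Example A.1** (The error in Theorem 3.2, and hardness). Let $a_1,\dots,a_{d-1}$ be positive integers. For $i<d$, let $F_i=G_i$ be uniform on $\{0,a_i\}$. Let $X_d=0$ and $Y_d=d$, so that $\delta=d$. Write $X_i=a_i(1+s_i)/2$ and $Y_i=a_i(1+t_i)/2$ with fair signs $s_i,t_i$. Every coupling satisfies
$$
\mathbb E[c(\mathbf X,\mathbf Y)]=L-\frac14\,\mathbb E\Big[\sum_{i<d}a_is_it_i\Big].
$$
Let $\Delta=\min_\varepsilon|\sum_i\varepsilon_ia_i|$ over all sign vectors, and let $\varepsilon^*$ be a minimizer. Lemma 5.5 gives the first inequality in
$$
\Delta/16\le L-V\le\Delta/4 .
$$
The choice $s=\pm(1,\dots,1)$, $t=\pm\varepsilon^*$ gives the second.

Thus $\bar\gamma=\gamma^\perp$ if and only if the $a_i$ can be split into two groups of equal sum. This is the NP-complete partition problem. If all $a_i=1$ and $d$ is even, then $\sigma=1/2$, $\Delta=1$ and $L\le d/4$. Hence
$$
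\gamma^\perp-\bar\gamma=\frac{\delta(L-V)}{(\delta+L)(\delta+V)}\ge\frac1{25d}.
$$

**Example A.2** (The budgets in Theorem 3.5). For exact marginals, both orders $k$ and $k\log(d/k)$ occur. In both cases below, $\mathbf Y$ has the same law as $\mathbf X$.

First let $\mathbf X$ consist of $m=250k$ independent fair bits, each repeated $d/m$ times. Apply Theorem 3.5(iii) and (4.1) in dimension $m$, and then repeat the coordinates. This gives
$$
V_{k,0}\ge d\Big(\frac14-\sqrt{\frac{\log(500e)}{500}}\Big)\ge\frac d8 .
$$
However, $\mathrm{OT}^R_c=0$ for $R=250k$. So in (i) the budget cannot grow faster than a constant multiple of $k$, however large $d$ is.

Next let $k\ge3$ and $d=k2^m$. Let $Z_1,\dots,Z_k$ be independent and uniform on $\mathbb F_2^m$, and put $X_{l,a}=\langle a,Z_l\rangle$ for $l\le k$ and $a\in\mathbb F_2^m$. The three-dimensional marginals force each block to be linear in $a$. The $k$-dimensional marginals then determine all Fourier coefficients of the law of $(Z_1,\dots,Z_k)$. Hence $V_{k,0}=0$.

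Distinct linear forms differ in half of their values. If $\mathbf Y$ is generated by $Z_1',\dots,Z_k'$, any coupling therefore has cost $\frac d{4k}\sum_l\mathbb P(Z_l\ne Z_l')$. If this cost is at most $d/8$, Fano's inequality gives
$$
I(\mathbf X;\mathbf Y)\ge\sum_lI(Z_l;Z_l')\ge k(m/2-1)\log2 .
$$
Since $m=\log_2(d/k)$, the logarithm in (iii) cannot be removed.
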